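# Weak Private Information Retrieval for Hypergraph-based Storage: A Capacity Staircase under ε-privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $\epsilon$-private information retrieval from non-colluding servers when each file is replicated on an arbitrary set of at least two and at most $r$ servers. The rate is measured for the worst-case file. For $j\ge3$ and every fixed rate $R$ with $1-\frac1{j-1}<R<1-\frac1j$, we show that the least leakage that permits rate $R$ is $\ln\tau_j+O_R(\ln r)$, where $\tau_j$ is a fractional covering number of the storage hypergraph. An error term of order $\ln r$ is unavoidable. For bounded $r$, the capacity therefore tends to $1-1/j$ throughout the range $\tau_j\ll e^\epsilon\ll\tau_{j+1}$. For complete $r$-uniform hypergraphs with $N$ servers, $K$ files and fixed $r\ge3$, we determine the capacity up to $o(1)$, including the transitions between plateaus. This last result assumes that $e^\epsilon\gg N^2$, and that either $e^\epsilon\ll K$ or the number of files per hyperedge tends to infinity. The converses hold for nonlinear protocols and all file lengths.

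## I. INTRODUCTION

In Private Information Retrieval (PIR), a client downloads one of $K$ files from $N$ servers and hides its choice from each of them [1]. The *rate* is the number of file bits obtained per downloaded bit, and the *capacity* is the best possible rate. Sun and Jafar determined the capacity when every server stores every file [2].

When each file has only a few replicas, the storage pattern is a hypergraph on the servers. PIR in this model originates with Raviv, Tamo and Yaakobi [3], and capacity bounds for graphs appear in [4], [5]. Perfect privacy is expensive here. Jia and Jafar showed that symmetric $r$-replicated storage with many files has capacity only $(r-1)/N$ [6].

Weak PIR trades privacy for rate. Under the $\epsilon$-privacy metric of Toledo, Danezis and Goldberg [7], changing the desired file may change the probability of a query by at most a factor $e^\epsilon$. For fully replicated storage, Samy et al. gave capacity bounds [8], and Zhao et al. showed that $\epsilon=O(\log K)$ suffices for any fixed rate below one [9].

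Vidya, Anand and Krishnan introduced weak PIR on graphs [10]. The closest work to ours is that of Seshadri and Krishnan [11], who analysed the protocol of [10] under $\epsilon$-privacy and proved a converse for complete graphs. They note that their converse is informative only for small $\epsilon$, and they ask for stronger converses and for optimal protocols. Both papers treat simple graphs, so each file has two replicas.

We ask how much leakage an arbitrary replicated system must allow in order to reach a given rate. A natural strategy is to pick $j$ servers that hold the desired file and run ordinary PIR on their common files. This has rate $1-1/j$ and reveals only the chosen group. We prove that, above rate $1/2$, no protocol can reveal much less. Consequently the capacity is a staircase, and leakage can grow over a long range with no asymptotic gain in rate. The paper is organized as follows.

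- Section II gives the model and defines the covering numbers $\tau_j$.
- Section III shows that rate $1-1/j$, for $j\ge3$, is approached once $e^\epsilon\gg\tau_j$ (Theorem 1).
- Section IV proves a converse for every hypergraph (Theorem 2). This determines the least leakage, up to an additive $O_R(\ln r)$, for each fixed $R\in(1/2,1)$ not of the form $1-1/j$ (Corollary 1).
- Section V finds the limiting capacity of complete hypergraphs under the assumptions in the abstract (Theorem 3). It also shows that the $\ln r$ term cannot be removed (Proposition 1).

*Notation:* We write $[N]=\{1,\dots,N\}$, $a_+=\max\{a,0\}$ and $\lambda=e^\epsilon$, and $a\ll b$ means $a/b\to0$. A *polymatroid* is a nondecreasing submodular set function $h$ with $h(\emptyset)=0$. We put $h(X\mid B)=h(X\cup B)-h(B)$ and omit braces around singletons.

## II. SYSTEM MODEL AND PRELIMINARIES

### A. Storage Model

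The files $W_1,\dots,W_K$ are independent and uniform on $\{0,1\}^L$. File $k$ is stored on a set $V_k\subseteq[N]$ with $2\le|V_k|\le r$. Different files may have the same server set.

For $j\ge2$, assign weights $x_S\ge0$ to the $j$-subsets of $[N]$ and $z_k\ge0$ to the files, and define

$$\tau_j=\min\Big\{\sum_Sx_S+\sum_kz_k:\ z_k+\sum_{S\subseteq V_k}x_S\ge1\text{ for all }k\Big\}.\tag{1}$$

Then $1\le\tau_2\le\tau_3\le\dots\le K$, and $\tau_j=K$ for $j>r$. By linear programming duality, there is a distribution $\pi$ on the files such that

$$\pi_k\le1/\tau_j\ \text{ for all }k,\qquad\sum_{k:\,S\subseteq V_k}\pi_k\le1/\tau_j\ \text{ for all }j\text{-sets }S.\tag{2}$$

### B. PIR Protocol

To retrieve $W_\theta$, the client draws discrete queries $Q=(Q_1,\dots,Q_N)$. The pair $(\theta,Q)$ is independent of the files. A server that is not contacted is said to receive the *null* query. The answer $A_n$ is a function of $Q_n$ and the files at server $n$. Correctness means $H(W_k\mid A_{[N]},Q,\theta=k)=0$ for all $k$. The normalized download for file $k$ is

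$$D_k=\frac1L\sum_nH(A_n\mid Q_n,\theta=k).$$

As in [9], the rate is $1/\max_kD_k$. The definition in [11] averages $D_k$ over the files instead. Theorem 3 holds under both definitions.

### C. Weak Privacy

A protocol is *$\epsilon$-private* if $\mathbb P(Q_n=q\mid\theta=k)\le\lambda\,\mathbb P(Q_n=q\mid\theta=k')$ for all $n,q,k,k'$. If $\theta$ has distribution $\pi$, Bayes' rule gives

$$\mathbb P(\theta=k\mid Q_n=q)\le\lambda\pi_k.\tag{3}$$

The capacity $C_\epsilon$ is the supremum of the rates of correct $\epsilon$-private protocols, over all $L$. The least leakage for rate $R$ is $\epsilon^*(R)=\inf\{\epsilon\ge0:C_\epsilon\ge R\}$.

## III. AN ε-PRIVATE RETRIEVAL SCHEME FOR GENERAL HYPERGRAPHS

### A. The Protocol

We combine two standard kinds of request with dummy queries, which were studied in [7].

A *direct request* asks one server for a file $W_k$. Its *label* is $k$.

A *group request* on a set $T\subseteq V_\theta$ with $|T|\ge2$ runs the protocol of Shah, Rashmi and Ramchandran [12] on the files common to $T$. Its label is $T$. Each common file is cut into $|T|-1$ pieces, and the client draws a uniform binary vector indexed by all these pieces. One server of $T$ receives this vector. Each other server receives it with the coordinate of a different piece of $W_\theta$ flipped. Every server returns the indicated sum of pieces. The normalized download is at most $|T|/(|T|-1)$, and each server sees only $T$ and a uniform vector.

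Fix a *budget* $\omega(v,b)\ge0$ for each server $v$ and non-null label $b$. Put $\omega_v=\sum_{b\ne\mathrm{null}}\omega(v,b)$ and $\omega(v,\mathrm{null})=\min\{1,4\omega_v\}$. Assume that $\lambda\ge2$ and that

$$\gamma:=\frac1{\lambda-1}\sum_{v,b}\omega(v,b)\le1,$$

where the sum includes the null labels.

*Step 1: Dummy query.* Independently of $\theta$, choose at most one pair $(u,b)$, each with probability $\omega(u,b)/(\lambda-1)$. Server $u$ receives the label $b$, together with a uniform vector if $b$ is a group label.

*Step 2: Retrieval.* Obtain $W_\theta$ by one direct or group request that avoids $u$. All remaining servers receive the null query.

### B. ε-Privacy Guarantees

**Theorem 1.** *For every storage hypergraph, every $j\ge3$ and every $\epsilon\ge0$,*

$$C_\epsilon\ge1-\frac1j-20j^2\tau_je^{-\epsilon}.$$

### C. Proof of Theorem 1

**Claim 1.** *Suppose that, for every value of $\theta$, Step 2 sends each non-null label $b$ to each server $v$ with probability at most $\omega(v,b)$. Then the protocol is $\epsilon$-private.*

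*Proof.* Given its label, a query is independent of $\theta$. Server $v$ receives a non-null label $b$ with probability between $\omega(v,b)/(\lambda-1)$ and $\lambda\omega(v,b)/(\lambda-1)$. It remains to show that the null query has probability at least $1/\lambda$. If $\omega_v\ge1/4$, Step 1 ensures this. Otherwise the non-null labels have total probability at most $\lambda\omega_v/(\lambda-1)\le1/2$. ∎

We may assume $\lambda>20j^2\tau_j$. Take an optimal solution of (1). When $\theta=k$, the client chooses either a $j$-set $S\subseteq V_k$, each with probability at most $x_S$, or direct retrieval, with probability at most $z_k$. In the first case it makes a group request on $S\setminus u$. In the second it makes a direct request to one of two fixed servers of $V_k$, avoiding $u$.

Claim 1 applies with the following budgets:

- $x_S$ for a $j$-set $S$, at each of its servers;
- $\sum_{S\supset T}x_S$ for a $(j-1)$-set $T$, at each of its servers;
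- $z_k$ for file $k$, at its two fixed servers.

They sum to at most $j^2\tau_j$, so $\gamma\le10j^2\tau_j/\lambda<1$. The download is at most $j/(j-1)$ without a dummy query and at most $3$ with one. Hence $D_k\le j/(j-1)+2\gamma$, and the rate is at least $1-1/j-2\gamma$. ∎

## IV. CONVERSE BOUND FOR PIR RATE UNDER ε-PRIVACY

### A. Essential Inequalities

**Lemma 1.** *Let $h$ be a polymatroid on a finite set $\Omega$.*

*(a) If $f_0,\dots,f_m$ are i.i.d. in $\Omega$, then $\mathbb E\,h(f_0\mid\{f_1,\dots,f_m\})\le h(\Omega)/(m+1)$.*

*(b) Let $\mathcal A\subseteq\Omega$ be random, and let $a\in F\subseteq\Omega$ satisfy $\mathbb P(a\in\mathcal A)\ge1/t$. Deleting $a$ from $F$ does not decrease $h(F)-t\,\mathbb E\,h(F\cap\mathcal A)$.*

*Proof.* (a) The $m+1$ quantities $h(f_i\mid\{f_{i'}:i'\ne i\})$ have the same law. They are bounded by the terms $h(f_i\mid\{f_{i'}:i'<i\})$, whose sum telescopes.

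(b) The value $h(F)$ drops by $\Delta=h(a\mid F\setminus a)$. Whenever $a\in\mathcal A$, the value $h(F\cap\mathcal A)$ drops by at least $\Delta$. ∎

Fix a realization of $(\theta,Q)$, so that only the files are random. For a set $U$ of servers and a set $X$ of files, put

$$g_U(X)=\tfrac1LH(A_U\mid W_{[K]\setminus X}),\qquad g=g_{[N]},\qquad\ell_n=g_n([K]).$$

Then $g_U(X\mid B)=\frac1LI(A_U;W_{X\setminus B}\mid W_{[K]\setminus(X\cup B)})$. Since the files are independent, $g_U$ is a polymatroid. It is unaffected by files not stored in $U$. We also have $g_U(X\mid B)\le g(X\mid B)$ and $g_{U\cup U'}\le g_U+g_{U'}$. The function $g_n$ is determined by $Q_n$ alone.

**Lemma 2.** *Let $X$ and $B$ be sets of files, and let $U$ be a set of servers.*

*(a) If $\theta\notin B$, then $g(\theta\mid B)=1$.*

*(b) Order $U$, and let $X_{\le n}$ consist of the files of $X$ stored at no server of $U$ after $n$. Then $g(X\mid B)\ge\sum_{n\in U}g_n(X_{\le n}\mid B)$.*

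*(c) If each file of $X$ is stored at no more than $t$ servers of $U$, then $g(X)\ge\frac1t\sum_{n\in U}g_n(X)$.*

Part (b) is a server-by-server chain rule of the kind used in [4], [5]. Part (c) is a form of Shearer's inequality [13].

*Proof.* Part (a) is correctness. For (b), let $X_{<n}$ consist of the files of $X_{\le n}$ not stored at $n$. Telescoping gives

$$g(X\mid B)\ge\sum_{n\in U}g(X_{\le n}\mid X_{<n}\cup B)\ge\sum_{n\in U}g_n(X_{\le n}\mid X_{<n}\cup B),$$

and $g_n$ is unaffected by $X_{<n}$.

For (c), apply (b) with $B=\emptyset$ and a uniformly random order. A file of $X$ stored at $n$ lies in $X_{\le n}$ with probability at least $1/t$. Deleting these files one by one with Lemma 1(b) gives $\mathbb E\,g_n(X_{\le n})\ge g_n(X)/t$. ∎

Now let $\theta$ have distribution $\pi$, and put $D=\sum_k\pi_kD_k=\mathbb E\sum_n\ell_n\ge1$. Fix an integer $t\ge1$ and $\eta\in(0,1)$, and write $p=1-1/t$.

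A random set $P$ of servers is *$\eta$-sparse* if $\mathbb P(n\in P)\le\eta$ for every $n$. Define $B(P)=\{f:|V_f\setminus P|\le t\}$. For $B=B(P)$, Lemma 2(c) applied to the servers outside $P$ gives

$$\sum_ng_n(B)-g(B)\le p\sum_ng_n(B)+\sum_{n\in P}\ell_n.\tag{4}$$

Let $\rho_v$ be the law of $\theta$ given $Q_v$ and the event $v\in V_\theta$. The *suspects* of server $v$ form the set

$$J_v=\{u:\ \rho_v(\{f:u\in V_f\})>\eta\}.$$

This set is determined by $Q_v$, contains $v$, and has size at most $r/\eta$. A file $f$ stored at $v$ is *exposed at $v$* if $|V_f\cap J_v|\ge t+1$.

### B. ε-Privacy Converse for General Hypergraphs

Privacy implies that the desired file is rarely exposed. When it is not exposed, files sampled from a server's own posterior create as much interference as the desired file creates signal. Inequality (4) limits how well this interference can be aligned.

**Theorem 2.** *Let $j\ge2$, $0<\delta<1$ and $\bar r=\max\{r,j\}$. For every storage hypergraph and every $\epsilon\ge0$,*

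$$C_\epsilon\le1-\frac1{j-1}+3\delta+\Big(\frac{\bar r^3}{\delta^2}\Big)^{j-1}\frac{e^\epsilon}{\tau_j}.$$

*The same bound holds for $1/D$ under any distribution $\pi$ satisfying (2).*

*Proof.* Put $t=j-1$. Pad each $V_k$ to size at least $j$ with new servers that store only file $k$ and are never contacted. Condition (2) still holds, because a set containing a new server lies in at most one $V_k$. We now write $r$ for $\bar r$. Set $m=\lfloor1/\delta\rfloor$ and $\eta=\delta^2/r^2$.

Given $(\theta,Q)$, draw files $f_{v,1},\dots,f_{v,m}$ from $\rho_v$ for each $v\in V_\theta$, all independently. Define

$$P=\bigcup_{v\in V_\theta}\bigcup_{i=1}^m(V_{f_{v,i}}\setminus J_v),\qquad B=B(P).$$

Given $(\theta,Q)$, the set $P$ is $rm\eta$-sparse. It therefore misses $V_\theta$ with probability at least $1-\delta$, and in that case $\theta\notin B$. Lemma 2(a) and (4) then give

$$1\le\sum_ng_n(B\cup\theta)-g(B)\le p\sum_n\ell_n+\sum_{n\in P}\ell_n+\sum_{v\in V_\theta}g_v(\theta\mid B).$$

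Taking expectations,

$$1-\delta\le(p+\delta)D+\mathbb E\sum_{v\in V_\theta}g_v(\theta\mid B).\tag{5}$$

Split the last sum according to whether $\theta$ is exposed at $v$. By (2) and (3),

$$\mathbb P(v\in V_\theta,\ \theta\text{ is exposed at }v\mid Q_v)\le(r/\eta)^t\lambda/\tau_j.$$

So the exposed terms contribute at most $(r/\eta)^t\lambda D/\tau_j$.

For the other terms, condition on $Q_v$ and on $v\in V_\theta$. Then $\theta,f_{v,1},\dots,f_{v,m}$ are i.i.d., and every $f_{v,i}$ that is not exposed at $v$ belongs to $B$. Apply Lemma 1(a) to $h(X)=g_v(X\cap F)$, where $F$ is the set of files not exposed at $v$. The unexposed terms contribute at most $D/(m+1)\le\delta D$.

Substitute both bounds into (5), divide by $D$, and use $D\ge1$. ∎

**Corollary 1.** *Let $j\ge3$.*

*(a) If $1-\frac1{j-1}<R<1-\frac1j$, there is a constant $c_R$ such that every storage hypergraph satisfies*

$$\ln\tau_j-3(j-1)\ln r-c_R\le\epsilon^*(R)\le\ln\tau_j+c_R.$$

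*(b) Along any sequence of systems with bounded $r$ and $\tau_j\ll e^\epsilon\ll\tau_{j+1}$, we have $C_\epsilon\to1-1/j$.*

*Proof.* For (a), use Theorem 1, and use Theorem 2 with $6\delta=R-1+1/(j-1)$ and $\bar r\le jr$. For (b), use Theorem 1 for $j$ and Theorem 2 for $j+1$, and let $\delta\to0$. ∎

**Remark 1.** A simple graph has $\tau_j=K$ for all $j\ge2$. Its staircase has a single step, from $0$ to $1$ at $\epsilon=\ln K+O(1)$. Intermediate plateaus require groups of servers that share many files.

## V. SPECIAL HYPERGRAPHS

### A. Complete Hypergraphs

Let each $r$-subset of $[N]$ be the server set of exactly $M$ files, so that $K=M\binom Nr$. Uniform solutions of (1) and its dual show that

$$\tau_j=\binom Nj\Big/\binom rj\qquad(2\le j\le r),$$

and that the uniform distribution satisfies (2).

**Theorem 3.** *Fix $r\ge3$ and let $N\to\infty$, with $M$ and $\epsilon$ depending on $N$. Suppose that $e^\epsilon\gg N^2$, and that either $M\to\infty$ or $e^\epsilon\ll K$. Then*

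$$C_\epsilon=\max\left\{\max_{2\le j\le r}\frac{1-1/j}{1+\tau_je^{-\epsilon}},\ \frac1{1+Ke^{-\epsilon}}\right\}+o(1).\tag{6}$$

*The same formula holds when the download is averaged over the files.*

Thus each plateau ends at a sharp threshold. For example, take $r=3$ and $M\to\infty$. The capacity stays at $1/2$ until $e^\epsilon=3\binom N3$, and then climbs towards $2/3$. It stays there until $e^\epsilon=2K$, and then climbs towards $1$.

For the converse, let $\theta$ be uniform. Write $D=D_{\rm in}+D_{\rm out}$, where $D_{\rm in}=\mathbb E\sum_{v\in V_\theta}\ell_v$. We need two claims.

**Claim 2.** *Let $2\le t\le r-1$ and $\tau=\tau_{t+1}$. If $\lambda=O(\tau)$ and $K\gg\tau$, then*

$$\frac1D\le\max\Big\{1-\frac1t,\ \frac{t/(t+1)}{1+\tau/\lambda}\Big\}+o(1).$$

**Claim 3.** *For all $M$ and $\lambda$, we have $1/D\le\max\{1-1/r,\ 1/(1+K/\lambda)\}+o(1)$.*

*Proof of Theorem 3.* Pass to a subsequence on which $M$, $\lambda/K$ and all the ratios $\lambda/\tau_j$ converge in $[0,\infty]$. Let $t\le r$ be the largest index with $\lambda\gg\tau_t$, so that $t\ge2$. The term $j=t$ of (6) tends to $1-1/t$. The converse has three cases.

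- If $t=r$, use Claim 3.
- If $t<r$ and $K\gg\tau_{t+1}$, use Claim 2.
- Otherwise $t=r-1$ and $M$ is bounded. Then $\lambda\ll\tau_r$ by hypothesis, and Theorem 2 applies.

For achievability, take the first term of (6) with the largest limit. We use Claim 1 with symmetric budgets, so the dummy server $u$ lies in $V_\theta$ with probability at most $r/N$. The null budgets sum to at most $N$.

- For $j=2$, make a group request on a pair in $V_\theta\setminus u$. Budget $1$ for each pair, at each of its servers, gives $\gamma=o(1)$ and download $2+o(1)$.
- For $j\ge3$, the term has a positive limit, so $\lambda\gg\tau_{j-1}$. The limit therefore exceeds $1-1/(j-1)$, which forces $\lim\tau_j/\lambda<1/(j(j-2))\le1/j$. Choose a uniform $j$-set $S\subseteq V_\theta$ and make a group request on $S\setminus u$. Use budget $1/\binom rj$ for $j$-sets and budget $1$ for $(j-1)$-sets. Then $\gamma=j\tau_j/\lambda+o(1)<1$, and the download is at most $\frac j{j-1}(1+\tau_j/\lambda)+o(1)$.
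- For the last term, the limit exceeds $1/2$, so $\lim K/\lambda<1$. Make a direct request to a uniform server of $V_\theta\setminus u$, with budgets $1/r+r/N$. Then $\gamma=K/\lambda+o(1)<1$, and the download is at most $1+K/\lambda+o(1)$. ∎

Both claims use the same accounting. Put $\mu_n(q)=\min_k\mathbb P(Q_n=q\mid\theta=k)$. For each server and query we will choose a number $\beta_n(q)\in[0,\ell_n]$, and we set

$$\sigma=\sum_{n,q}\mu_n(q)\beta_n(q)\in[0,D].$$

This quantity plays the role of the dummy download. Each server stores an $r/N$ fraction of the files, so $D_{\rm out}\ge(1-r/N)\sigma$. Suppose that, for a constant $a\ge0$,

$$1\le p(D-\sigma)+ay+\zeta D,\qquad y\le\min\{\lambda\sigma/\tau,\ D_{\rm in}\}.\tag{7}$$

The piecewise linear function $p(D-\sigma)+a\min\{\lambda\sigma/\tau,D-\sigma\}$ is largest at $\sigma=0$ or at its breakpoint. Hence

$$\frac1D\le\max\Big\{p,\ \frac{p+a}{1+\tau/\lambda}\Big\}+\zeta+o(1).\tag{8}$$

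*Proof of Claim 3.* Take $p=1-1/r$. Let $\mathcal K_S$ be the set of files with server set $S$, and put $\beta_n=\sum_{S\ni n}g_n(\mathcal K_S\mid[K]\setminus\mathcal K_S)\le\ell_n$.

Let $B$ consist of the files whose server set meets $V_\theta$ but differs from it. Let $X$ consist of the files of $\mathcal K_{V_\theta}$ with index below $\theta$, and let $U=[N]\setminus V_\theta$. Combine $g(B)\ge g_U(B)$ with Lemma 2(c) for the servers of $V_\theta$ and $t=r-1$, using weights $1/r$ and $1-1/r$. This gives the first of the inequalities

$$g(B)\ge\frac1rg_U(B)+\frac1r\sum_{v\in V_\theta}g_v(B),\qquad g(X\mid B)\ge\frac1r\sum_{v\in V_\theta}g_v(X\mid B).$$

Also $g(B\cup X\cup\theta)\le g_U(B)+\sum_{v\in V_\theta}g_v(B\cup X\cup\theta)$. So Lemma 2(a) gives

$$1\le p\sum_{v\in V_\theta}\ell_v+p\sum_{u\in U}g_u(B)+\frac1r\sum_{v\in V_\theta}g_v(\theta\mid B\cup X).$$

Let $y$ be the expectation of the last sum, so that $y\le D_{\rm in}$. For a fixed query to $v$, the terms $g_v(\theta\mid B\cup X)$ telescope to $\beta_v$ when summed over the files $\theta$ stored at $v$. Privacy therefore gives $y\le\lambda\sigma/K$.

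For $u\in U$, submodularity shows that $\ell_u-g_u(B)$ is at least the sum of those terms of $\beta_u$ with $S\cap V_\theta=\emptyset$. Each $S$ misses $V_k$ for at least a $1-r^2/N$ fraction of the files $k$. Thus $\mathbb E\sum_{u\in U}g_u(B)\le D_{\rm out}-(1-r^2/N)\sigma$. This proves (7) with $a=1/r$, $\tau=K$ and $\zeta=o(1)$. ∎

The sharp constant in Claim 2 comes from the following inequality.

**Lemma 3.** *Let $t\ge2$, and let $w$ be a polymatroid on a finite family $\mathcal S$ of $(t+1)$-sets that all contain an element $v$. Write $\mathcal S[U]=\{S\in\mathcal S:S\subseteq U\}$. For $S\in\mathcal S$, define two independent random sets:*

- *$Y$ consists of $v$ and its predecessors in a uniformly random order of $S$;*
- *$Z$ contains each element outside $S$ independently with probability $\xi$, where $\xi$ is first drawn as the maximum of $t-1$ independent uniform variables on $[0,1]$.*

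*Put $\Phi(S)=(t+1)\,\mathbb E\big[w(\mathcal S[S\cup Z])-t\,w(\mathcal S[Y\cup Z])\big]$. Then $\sum_{S\in\mathcal S}\Phi(S)_+\le w(\mathcal S)$.*

*Proof.* We use three identities:

$$\mathbb P(T\subseteq Y)=\frac1{|T|}\ \ (v\in T\subseteq S),\qquad\mathbb P(Y=S\setminus x)=\frac1{t(t+1)}\ \ (x\in S\setminus v),\qquad\mathbb E\,\xi^i=\frac{t-1}{t-1+i}.$$

By Lemma 1(b), applied for fixed $Z$, deleting a member other than $S$ does not decrease $\Phi(S)$. We may therefore assume that every $\Phi(S)$ is positive. A family with one member has $\Phi(S)=w(S)$, so assume that there are at least two.

Suppose that $|S'\setminus S|=i\ge2$ for two members. Delete all the others, and put $\alpha=\mathbb E\,\xi^i$. We obtain

$$\begin{aligned}\Phi(S)&\le(1-\alpha)w(S)+\alpha\Big[w(\{S,S'\})-\frac{ti}{t+1-i}w(S')\Big]\\&\le w(S)-\frac{(t^2-1)(i-1)}{t^2-(i-1)^2}\,w(S')\le w(S)-w(S').\end{aligned}$$

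By symmetry $\Phi(S)+\Phi(S')\le0$, a contradiction. So any two members share $t$ elements. Such a family either has a common $t$-subset or lies inside one $(t+2)$-set.

In the first case, $\Phi(S)=\mathbb E\,w(S\mid\mathcal Z)$, where $\mathcal Z$ contains each other member independently with probability $\xi$. Replacing $\xi$ by a uniform variable can only increase this value. Then $\mathcal Z$ is distributed as the set of predecessors of $S$ in a random order of $\mathcal S$. The resulting values, which are the Shapley values of $w$, sum to $w(\mathcal S)$.

In the second case, put $n=|\mathcal S|$ and $\Sigma=\sum_Sw(S)\ge w(\mathcal S)$. The one element missing from $S$ lies in $Z$ with probability $p=1-1/t$. Hence

$$\Phi(S)=\frac{w(S)}t+p\Big[w(\mathcal S)-\sum_{S'\ne S}w(S')\Big],\qquad\sum_S\Phi(S)=pn\,w(\mathcal S)+\Big(\frac1t-p(n-1)\Big)\Sigma.$$

The coefficient of $\Sigma$ is nonpositive. Replacing $\Sigma$ by $w(\mathcal S)$ gives the bound. ∎

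*Proof of Claim 2.* Fix $\delta\in(0,1)$. All asymptotic terms below are for fixed $\delta$ and are uniform over protocols and queries.

*Step 1: Choice of scale.* For each query to server $n$, let $\Gamma_n(\eta)$ be the maximum of $\mathbb E\,g_n(B(P))$ over all $\eta$-sparse random sets $P$. The function $\mathbb E\sum_n\Gamma_n(\eta)$ is nondecreasing in $\eta$ and lies in $[0,D]$. So for some $1\le i\le\lceil1/\delta\rceil$, the numbers $\eta=\delta r^{-2}(r+2)^{-i}$ and $\kappa=(r+2)\eta$ satisfy

$$\mathbb E\sum_n\big(\Gamma_n(\kappa)-\Gamma_n(\eta)\big)\le\delta D.\tag{9}$$

Use this $\eta$ to define the suspects $J_v$, and put $\beta_n=\ell_n-\Gamma_n(\eta)$.

*Step 2: Interfering files.* Given $(\theta,Q)$, draw independent sets $P_v$ attaining $\Gamma_v(\eta)$, one for each $v\in V_\theta$. Put $P=\bigcup_vP_v$, $B_v=B(P_v)$ and $B=B(P)$.

Call a $(t+1)$-set of servers a *cluster*. Each cluster has $K/\tau$ common files. Let $m=\lfloor\min\{N,K/\tau\}^{1/2}\rfloor$. For each cluster $S$, let $X_S$ consist of $m$ uniform samples from its common files, drawn independently of everything else. For a family $\mathcal F$ of clusters, write $X_{\mathcal F}=\bigcup_{S\in\mathcal F}X_S$.

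Let $\mathcal S_v$ be the family of clusters $S$ with $v\in S\subseteq J_v$, and put

$$\mathcal T=\bigcup_{v\in V_\theta}\mathcal S_v,\qquad G=\bigcup_{S\in\mathcal T}\bigcup_{f\in X_S}(V_f\setminus S).$$

The family $\mathcal T$ has bounded size. So, given $(\theta,Q)$, the set $G$ is $o(1)$-sparse, while $P$ is $r\eta$-sparse.

Using fresh randomness, order $V_\theta$ uniformly and draw $Z\subseteq[N]\setminus V_\theta$ with random density $\xi$ as in Lemma 3. Define:

- $\mathcal F$, the clusters of $\mathcal T$ contained in $V_\theta\cup Z$, and $X=X_{\mathcal F}$;
- $\mathcal F_v$, the clusters of $\mathcal F$ that contain $v$;
- $\mathcal F_v^-$, the clusters of $\mathcal F_v$ that contain no server of $V_\theta$ after $v$.

With probability at least $1-\delta-o(1)$, the set $P\cup G$ misses $V_\theta$ and $\theta\notin X_{\mathcal T}$. On this event, $1=g(B\cup X\cup\theta)-g(B)-g(X\mid B)$. Subadditivity, (4) and Lemma 2(b) with $U=V_\theta$ give

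$$1\le\sum_{n\in P}\ell_n+\sum_{v\in V_\theta}g_v(\theta\mid B\cup X)+\sum_nc_n,\tag{10}$$

where

$$c_n=\begin{cases}p\,g_n(B)+g_n(X_{\mathcal F_n}\mid B)-g_n(X_{\mathcal F_n^-}\mid B),&n\in V_\theta,\\ p\,g_n(B)+g_n(X\mid B),&n\notin V_\theta.\end{cases}$$

The right side of (10) is always nonnegative, so its expectation is at least $1-\delta-o(1)$. Its first sum has expectation at most $\delta D$. We now bound the other terms.

*Step 3: The desired file.* For $v\in V_\theta$, put

$$B_v^+=B\big(P\cup G\cup(V_\theta\setminus J_v)\big),\qquad d_v=g_v(B_v^+\mid B_v).$$

Given $Q_v$ and $v\in V_\theta$, the set $P\cup G\cup(V_\theta\setminus J_v)$ is $\kappa$-sparse for large $N$. By (9),

$$\mathbb E\sum_{v\in V_\theta}d_v\le\delta D.\tag{11}$$

If $\theta$ is not exposed at $v$, then $\theta\in B_v^+$, so $g_v(\theta\mid B\cup X)\le d_v$. If it is exposed, this term is at most $g_v(\theta\mid X_S)$ for some $S\in\mathcal S_v$ contained in $V_\theta$. By (3) and Lemma 1(a), the exposed case contributes at most $|\mathcal S_v|\lambda\ell_v/(\tau(m+1))=o(1)\ell_v$, given $Q_v$. So the second sum in (10) has expectation at most $(\delta+o(1))D$.

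*Step 4: Servers in $V_\theta$.* By (3), given $Q_v$, the event that $v\in V_\theta$ and $|V_\theta\cap J_v|\ge t+2$ has probability $O(\lambda N^{-t-2})=o(1)$. On this event we use $c_v\le\ell_v$.

Assume now that $|V_\theta\cap J_v|\le t+1$. Obtain $\mathcal F'$ from $\mathcal F_v$ by deleting the clusters that lie in $V_\theta$ but not in $J_v$. The samples of a deleted cluster belong to $B_v^+$, and $B_v\subseteq B\subseteq B_v^+$. Define the polymatroid $h(\mathcal A)=g_v(X_{\mathcal A}\mid B_v)$ on clusters. Then

$$\begin{aligned}c_v&\le p\ell_v+\tfrac1t\big[g_v(X_{\mathcal F_v}\mid B)-t\,g_v(X_{\mathcal F_v^-}\mid B)\big]\\&\le p\ell_v+2d_v+\tfrac1t\big[h(\mathcal F')-t\,h(\mathcal F'\cap\mathcal F_v^-)\big].\end{aligned}\tag{12}$$

A cluster of $\mathcal F'$ that is not contained in $V_\theta$ has at most $t$ servers there. Over the random order, it lies in $\mathcal F_v^-$ with probability at least $1/t$. By Lemma 1(b), deleting it does not decrease the expectation of the last bracket.

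If $\theta$ is not exposed at $v$, every cluster can be deleted in this way, so the bracket has nonpositive expectation.

If $\theta$ is exposed, then $S=V_\theta\cap J_v$ is a cluster. Delete all the clusters outside $\mathcal S_v$, which leaves $\mathcal S_v[S\cup Z]$. Let $w$ be the expectation of $h$ over $P_v$ and the samples. It is a polymatroid on $\mathcal S_v$, it is determined by $Q_v$, and $w(\mathcal S_v)\le\beta_v$. Given $(\theta,Q)$, the bracket has expectation at most $\Phi_v(S)/(t+1)$, where $\Phi_v$ is the function of Lemma 3 for $w$.

Define

$$y=\mathbb E\sum_{v\in V_\theta}\ \sum_{S\in\mathcal S_v}\mathbf 1\{V_\theta\cap J_v=S\}\,\Phi_v(S)_+.$$

Lemma 3 gives $\sum_S\Phi_v(S)_+\le\beta_v\le\ell_v$, so $y\le D_{\rm in}$. Privacy gives $\mathbb P(Q_v=q,\ S\subseteq V_\theta)\le\lambda\mu_v(q)/\tau$, so also $y\le\lambda\sigma/\tau$. By (11) and (12),

$$\mathbb E\sum_{v\in V_\theta}c_v\le pD_{\rm in}+\frac y{t(t+1)}+(2\delta+o(1))D.\tag{13}$$

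*Step 5: Servers outside $V_\theta$.* A server $u\notin V_\theta\cup Z\cup G$ stores no file of $X$. Hence, for $u\notin V_\theta$,

$$c_u\le p\,g_u(B)+\mathbf 1\{u\in Z\}\,g_u(X_{\mathcal T}\mid B)+\mathbf 1\{u\in G\}\,\ell_u.$$

Given $(\theta,Q)$, the sets $P_v$ and the samples, we have $\mathbb P(u\in Z)=\mathbb E\,\xi=p$. Every cluster of $\mathcal T$ meets $V_\theta$, so $B\cup X_{\mathcal T}$ is contained in $B^*:=B(P\cup G\cup V_\theta)$. Therefore

$$\mathbb E\sum_{u\notin V_\theta}c_u\le p\,\mathbb E\sum_{u\notin V_\theta}g_u(B^*)+o(1)D.\tag{14}$$

Fix $u$ and a possible query $q$. By privacy, $q$ has positive probability for every desired file. Draw $k$ uniformly, and then draw the remaining variables conditionally on $Q_u=q$ and $\theta=k$. In this experiment $P\cup G\cup V_k$ is $\kappa$-sparse for large $N$, so the mean of $g_u(B^*)$ is at most $\Gamma_u(\kappa)$. Since $\mathbb P(Q_u=q\mid\theta=k)\ge\mu_u(q)$ and $\ell_u-g_u(B^*)\ge0$, we get

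$$\mathbb E\sum_{u\notin V_\theta}\big(\ell_u-g_u(B^*)\big)\ge\sum_{u,q}\mu_u(q)\Big(\ell_u-\Gamma_u(\kappa)-\frac rN\ell_u\Big)\ge\sigma-(\delta+o(1))D.\tag{15}$$

The last inequality uses (9) and $\mu_u(q)\le\mathbb P(Q_u=q)$.

Combining (10), Step 3 and (13)–(15) gives (7) with $a=1/(t(t+1))$ and $\zeta=6\delta+o(1)$. Here $p+a=t/(t+1)$. Apply (8) and let $\delta\to0$. ∎

### B. Planes in Affine Space

The next example shows that the lower bound in Corollary 1(a) must depend on $r$. It builds on the observation of Jia and Jafar [6] that interference of low rank yields a high rate. Codes from finite geometries were used for PIR with coded storage in [14].

**Proposition 1.** *Let $s=2^h$. Take the points of $\mathbb F_s^3$ as servers, and store one file on each affine plane, so that $r=s^2$. For fixed $R<1$, all sufficiently large $s$ and all $j\ge2$,*

$$\epsilon^*(R)\le\ln\tau_j-\tfrac12\ln r+O_R(1).$$

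*Proof.* There are $s(s^2+s+1)$ planes, and any two points lie on $s+1$ of them. Summing the constraints in (1) gives $\tau_j\ge K/(s+1)\ge s^2$.

Within the plane $V_\theta$, the line $ax+by+c=0$ has indicator function

$$1+(ax+by+c)^{s-1}=1+\prod_{i<h}\big(a^{2^i}x^{2^i}+b^{2^i}y^{2^i}+c^{2^i}\big).$$

These functions and the constant function lie in the span of $3^h$ monomials. Rank is unchanged by field extension, so their binary span has dimension at most $3^h$. This rank bound is classical [15].

Let $\lambda\ge s$ and $L=s^2-s-3^h$. The client picks a uniform set $U\subset V_\theta$ of size $s^2-s$. The indicators of the sets $V_f\cap U$ span a space $I\subseteq\mathbb F_2^U$ of dimension at most $3^h$. Choose a $|U|\times L$ binary matrix $\Theta$ whose columns are independent modulo $I$.

Draw independent uniform vectors $a_f\in\mathbb F_2^L$. Server $v\in U$ receives $a_f$ for each of its files, except that row $v$ of $\Theta$ is added to $a_\theta$. It returns the sum of the inner products of these vectors with the corresponding files. Modulo $I$, the answers form the vector $\Theta W_\theta$, which determines $W_\theta$.

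Each server outside $V_\theta$ receives fresh uniform vectors with probability $1/\lambda$. Every non-null query is uniform, and for every $\theta$ the probabilities of a null and of a non-null query both lie in $[1/\lambda,1]$. So the protocol is $\epsilon$-private. Its rate is at least

$$\frac{s^2-s-3^h}{s^2+s^3/\lambda}=\frac{1-o(1)}{1+s/\lambda}.$$

Hence $\epsilon^*(R)\le\ln s+O_R(1)$. Since $\ln s\le\ln\tau_j-\frac12\ln r$, the result follows. ∎

## VI. CONCLUSION

For replicated storage with between two and $r$ copies of each file, a linear program determines the leakage needed for a fixed rate $R\in(1/2,1)$, up to an additive $O_R(\ln r)$. The plateau values $R=1-1/j$ are excluded. On complete hypergraphs, in the range of Theorem 3, a single group or direct request with at most one dummy query is asymptotically optimal.

Several cases remain open. For rates at most $1/2$, Theorem 2 gives a converse, but we have no matching scheme for general hypergraphs. For complete hypergraphs, we have not determined the limiting capacity when $e^\epsilon=\Theta(N^2)$, or over the whole range $e^\epsilon=\Theta(K)$ when $M$ is bounded.
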